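# Switching sensors in formations with heterogeneous sensing: universality and coNP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a formation with heterogeneous sensing controls either distances or bearings, and it may have to change from one to the other. We ask how hard it is to verify local stability under all such changes. We consider planar, minimally persistent formations under the gradient laws, with two base agents of fixed type. Firstly, we show that the safe sensor patterns of a set of marked agents, taken relative to one of them, can be prescribed by an arbitrary Boolean circuit, using linearly many agents and independently of the gains. Secondly, we deduce that verification is coNP-complete and, under the exponential time hypothesis, takes time exponential in the number of agents. Finally, we obtain the same hardness for formations built by merging one agent at a time, with a third agent of fixed type and one exponentially small gain.

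## I. Introduction

Distributed formation controllers steer a team towards a shape specified by distances or bearings between neighbors [2]. When the two ends of every link control the same variable, mixed constraints can be handled by a common gradient flow [3]. This symmetry is lost when each agent carries one kind of sensor and acts on its own outgoing links. Teams of three such agents are analyzed in [4].

Chen, Jayawardhana and Garcia de Marina [1] introduce heterogeneous persistence for this setting and enlarge a formation by merging one agent at a time. One of their motivations is that an agent may switch its sensing mode, for instance after a failure, provided that the formation is stable in both modes. They remark that a guarantee for the whole network may require going through all the combinations. For the unilateral merges of [1] this is unnecessary, because an acyclic formation is stable whatever sensors its followers use. It is natural to hope for an efficient test in general.

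This paper shows that no such test exists unless P = NP, even when a single link closes all cycles among the followers. All results concern local stability in the plane, with two base agents of fixed type.

- For any Boolean circuit we construct a formation of linear size that is minimally persistent under every choice of sensors. If the circuit rejects the sensor pattern of certain marked agents, the formation is stable for all gains and all sensors of the other agents. If it accepts, some choice of the other sensors is unstable for all gains (Theorem IV.2).
- The same encoding works, for prescribed gains, in a formation built by the merging steps of [1]. Here a third agent has fixed type and one gain is exponentially small. Before the last merge, all combinations are stable for all gains (Theorem IV.5).
- Verifying all combinations is coNP-complete. Under the exponential time hypothesis (ETH), the exhaustive test is optimal up to the constant in its exponent. Two associated design problems are NP-complete and $\Sigma_2^p$-complete (Theorem IV.6).

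For distance-only directed formations, stabilizing gains are designed in [5]. The recent works [6], [7] reduce stability to a spectral condition on the links and show that persistence does not imply stability. We use the same kind of reduction, but those papers treat one fixed set of sensors.

Hardness is classical for robust nonsingularity and stability of interval matrices [8], [9], and for matrix polytopes and switched linear systems [10]. It is also known for observability under sensor failures [11]. Encoding a cut problem in a robustness question is an idea from [8]. Those reductions choose the matrix entries freely. In a formation, the entries are dictated by points in the plane, an agent has at most two links, and the auxiliary agents of the reduction can switch as well. To our knowledge, no hardness result was known for this problem.

Section II formulates the problem. Section III constructs a formation whose loop gain counts the uncut edges of a graph. Section IV proves the main results. Section V gives two examples, and Section VI concludes.

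## II. Preliminaries and Problem Formulation

### A. Notations

For a matrix $A$, $|A|$ is its entrywise absolute value and $\rho(A)$ its spectral radius. The rotation by $90^\circ$ is $J$. The bracket $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise. The upper right Dini derivative is $D^+$. We call the directions $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$ *horizontal*, *vertical*, *rising* and *falling*.

### B. Formations with heterogeneous sensing

A *formation* is a directed graph on $n$ agents, with $2n-2$ links and out-degrees at most two, together with distinct target positions $p_i^*\in\mathbb R^2$. A link $e=(i,j)$ means that $i$ observes $j$. We put $z_e=p_j-p_i$, $g_e=z_e/\|z_e\|$, and write $d_e$ and $g_e^*$ for the target length and bearing.

The *type* of agent $i$ is $\sigma_i=0$ if it is distance-based and $\sigma_i=1$ if it is bearing-only. Agents $1$ and $2$ form the *base pair*: they observe each other, and $\sigma_1=0$, $\sigma_2=1$. An *assignment* $\sigma$ gives types to the other $n-2$ agents.

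Following [1], a formation is *minimally heterogeneous persistent* under $\sigma$ if two conditions hold. Its only infinitesimal motions are translations. Moreover, near the target, all constraints are satisfied whenever no agent can satisfy more of its own constraints by moving alone.

### C. Distributed formation control law

With gains $k_e>0$, the gradient laws of [1] are

$$
\dot p_i=\sum_{e=(i,j)}k_e\frac{\|z_e\|^2-d_e^2}{2d_e^2}\,z_e\quad(\sigma_i=0),\qquad
\dot p_i=\sum_{e=(i,j)}k_ed_e\,(g_e-g_e^*)\quad(\sigma_i=1).
$$

Their linearization in $x_i=p_i-p_i^*$ is

$$
\dot x_i=\sum_{e=(i,j)}k_e\,v_ev_e^\top(x_j-x_i),\qquad v_e=\pm J^{\sigma_i}g_e^*. \tag{1}
$$

The sign of each $v_e$ may be chosen freely.

An assignment is *stable* if the target is locally exponentially stable for the relative positions $p_i-p_1$. Equivalently, the Jacobian of their dynamics is Hurwitz. It is *unstable* if this Jacobian has an eigenvalue with positive real part. A formation with given gains is *safe* if every assignment is stable.

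### D. Problem formulation

**Q1.** Which sets of sensor patterns can be the safe ones?

**Q2.** Is the situation simpler for formations built by merging?

**Q3.** How hard is it to verify safety, or to choose sensors that ensure stability?

## III. The Loop Gain of a Heterogeneous Formation

### A. Stability in terms of the links

Define a matrix $W$, indexed by the links, by

$$
W_{ee'}=\begin{cases}v_e^\top v_{e'}&\text{if $e'$ leaves the head of $e$},\\-v_e^\top v_{e'}&\text{if $e'\ne e$ leaves the tail of $e$},\\0&\text{otherwise.}\end{cases}
$$

Put $M=I-W$ and $K=\operatorname{diag}(k_e)$. The next two lemmas are standard in substance.

**Lemma III.1.** *The Jacobian of the relative dynamics has characteristic polynomial $\det(sI+MK)$. Furthermore:*

1. *if $\rho(|W|)<1$, the assignment is stable for all gains;*
2. *if $\det M<0$, it is unstable for all gains;*
3. *if $\det M\ne0$, the formation is minimally heterogeneous persistent.*

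*Proof.* Let $(Rx)_e=v_e^\top(x_j-x_i)$ for $e=(i,j)$. Let column $e$ of $S\in\mathbb R^{2n\times(2n-2)}$ contain $v_e$ in the block of agent $i$ and zeros elsewhere. Then (1) reads $\dot x=SKRx$, and $RS=-M$. Hence $\det(sI-SKR)=s^2\det(sI+MK)$, where the factor $s^2$ belongs to the translations.

For 1), let $s$ be a root with $\operatorname{Re}s\ge0$. Some $y\ne0$ satisfies $(1+s/k_e)y_e=(Wy)_e$ for all $e$. Thus $|y|\le|W||y|$, which forces $\rho(|W|)\ge1$.

For 2), the characteristic polynomial is monic and negative at $0$, so it has a positive root.

For 3), $R$ has rank $2n-2$, so its kernel consists of the translations. The columns of $S$ are independent, so the vectors $v_e$ of each agent are independent. By the implicit function theorem, near the target each agent can meet all its constraints by a small move. ∎

The digraph of a square matrix has an arc for each nonzero entry. The weight $\omega_\gamma$ of a cycle $\gamma$ is the product of its entries, and $|\gamma|$ is its length.

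**Lemma III.2.** *Suppose that all cycles of a $d\times d$ matrix $Z$ pass through one index. Put $L=\sum_\gamma\omega_\gamma$ and $\bar L=\sum_\gamma|\omega_\gamma|$. Then*

$$
\det(\lambda I-Z)=\lambda^d\Big(1-\sum_\gamma\omega_\gamma\lambda^{-|\gamma|}\Big). \tag{2}
$$

*In particular $\det(I-Z)=1-L$, and $\bar L<1$ implies $\rho(|Z|)<1$.*

*Proof.* No two cycles are disjoint, so the Leibniz formula gives (2). If $|Z|$ had an eigenvalue $\lambda$ with $|\lambda|\ge1$, then (2) applied to $|Z|$ would give $1\le\bar L$. ∎

### B. A formation that counts uncut edges

Let $H$ be a loopless multigraph with $q\ge1$ edges, and let $\ell\ge0$ be an integer. We construct a formation $\mathcal F(H,\ell)$. Besides the base pair, it has three kinds of agents.

- An *anchor* observes agents $1$ and $2$.
- A *square agent* has one horizontal and one vertical link.
- A *diagonal agent* has one rising and one falling link.

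Square and diagonal agents are called *active*. A link is *active* if both its ends are. Whenever we say that a link goes to an anchor, a new anchor is created for it.

The active agents are grouped into *cells*. Each cell has a square agent called its *hub*. A *tap* of a cell is a diagonal agent whose rising link goes to that hub. Its falling link goes to an anchor unless stated otherwise.

The cell $\langle\mathsf c_1,\mathsf c_2,\mathsf c_3\rangle$ has up to three other cells as inputs, not necessarily distinct. The second and third may be absent, which we write as $-$. It is wired as follows.

- The horizontal link of its hub goes to a new tap of $\mathsf c_1$.
- The vertical link of its hub goes to a new tap of $\mathsf c_2$, or to an anchor if $\mathsf c_2$ is absent.
- If $\mathsf c_3$ is present, the falling link of the first tap goes to a new square agent, the *booster*. The booster's horizontal link goes to a new tap of $\mathsf c_3$, and its vertical link goes to an anchor.

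Let $N=2^h$ be the least power of two with $N\ge\max\{2,q+2\ell\}$. The formation has the following cells.

1. The *root* $\mathsf O=\langle\mathsf T_5,-,-\rangle$.
2. A *variable* $\mathsf X_a=\langle\mathsf O,-,-\rangle$ for each vertex $a$ of $H$.
3. A *comparator* $\mathsf C_{ab}$ for each pair of adjacent vertices, taken in one fixed order. It consists of a hub alone. Its vertical link goes to the hub of $\mathsf X_a$, and its horizontal link goes to the hub of $\mathsf X_b$.
4. The cell $\mathsf B=\langle\mathsf O,\mathsf O,\mathsf O\rangle$.
5. A complete binary tree of depth $h$. Each internal node is the cell $\langle\text{left child},\text{right child},-\rangle$, and the top one is $\mathsf T_0$. The $N$ leaves refer to cells already listed: to $\mathsf C_{ab}$ once for each edge $ab$, to $\mathsf B$ exactly $2\ell$ times, and to $\mathsf O$ otherwise.
6. A chain $\mathsf D_1=\langle\mathsf O,-,-\rangle$, $\mathsf D_{j+1}=\langle\mathsf D_j,-,-\rangle$, ending at $\mathsf D_{h+6}$.
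7. The cells $\mathsf T_i=\langle\mathsf T_{i-1},\mathsf T_{i-1},\mathsf O\rangle$ for $1\le i\le4$, and $\mathsf T_5=\langle\mathsf T_4,\mathsf T_4,\mathsf D_{h+6}\rangle$.

There are $n=O(|V(H)|+q+\ell)$ agents. Let $r$ be the hub of $\mathsf O$, let $\pi$ be the tap that it observes, and put $f=(r,\pi)$. Every directed cycle other than the base pair contains $f$.

**Lemma III.3.** *The agents can be placed, in polynomial time, at distinct integer points with coordinates $O(n^2)$, so that all active agents have the prescribed link directions. The two links of each anchor meet at an angle between $30^\circ$ and $60^\circ$.*

*Proof.* Give each hub other than a comparator its own two parameters $(\xi,\eta)$ as coordinates. The comparator $\mathsf C_{ab}$ takes the first coordinate of the hub of $\mathsf X_a$ and the second of the hub of $\mathsf X_b$.

Consider a tap of a hub at $(\xi',\eta')$, observed by an agent at $(\xi,\eta)$. Place it at $(\xi'+\eta-\eta',\eta)$ if the observation is horizontal, and at $(\xi,\eta'+\xi-\xi')$ if it is vertical. Place each booster and each anchor at the position of its observer plus $\lambda$ times the prescribed direction, with a new parameter $\lambda$. All link directions are then correct.

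These positions are pairwise different as linear functions of the parameters:

- Each anchor involves a parameter that no other agent involves.
- Among the active agents, only a booster and the tap it observes involve that booster's $\lambda$. It enters their first coordinates with opposite signs.
- The hubs have different pairs of single parameters as coordinates.
- Each remaining tap has one coordinate involving three parameters. Its other coordinate is a single parameter, which identifies the link observing it.

For each pair of agents, select one coordinate whose difference is a nonzero linear form. Fix the parameters one at a time. Each form excludes at most one value of the last parameter in it, so values in $\{1,\dots,n^2\}$ suffice.

Every coordinate is a signed sum of at most five parameters. Hence all these agents are within distance $9n^2$ of $r$. Set

$$
p_1^*=p_r^*+(0,-100n^2),\qquad p_2^*=p_r^*+(100n^2,-100n^2). \tag{3}
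$$

Agent $r$ sees the base pair under $45^\circ$. From an anchor, each of the two directions changes by less than $6^\circ$. ∎

Let $Z$ be the submatrix of $W$ on the active links. The two links of an active agent are orthogonal, so $Z_{ee'}\ne0$ only if $e'$ leaves the head of $e$. Thus all cycles of $Z$ contain $f$. Let $L$ and $\bar L$ be as in Lemma III.2.

Order the links as follows: active links, links into anchors, links out of anchors, and the base pair. Then $W$ is block triangular. Its nonzero diagonal blocks are $Z$ and, for each anchor with angle $\theta$, a $2\times2$ block with zero diagonal and equal off-diagonal entries $\pm\cos\theta$. With $\kappa=\prod\sin^2\theta\ge4^{-n}$, we obtain

$$
\det M=\kappa(1-L),\qquad \bar L<1\ \Longrightarrow\ \rho(|W|)<1. \tag{4}
$$

Write $\sigma_a$ for the type of the hub of $\mathsf X_a$, and $\sigma_{ab}$ for the type of $\mathsf C_{ab}$. Summing over the edges of $H$ with multiplicity, put

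$$
U(\sigma)=\sum_{ab}\big(2-[\sigma_{ab}\ne\sigma_a]-[\sigma_{ab}=\sigma_b]\big).
$$

An edge is *uncut* if $\sigma_a=\sigma_b$, and it then contributes $1$. A cut edge contributes $0$ if $\sigma_{ab}=\sigma_b$, and $2$ otherwise. Hence, if $u$ edges are uncut,

$$
\min U=u,\qquad\max U=2q-u, \tag{5}
$$

where the extrema are over the types of the comparators.

Call an assignment *plain* if all active agents other than variable hubs and comparators are distance-based.

**Proposition III.4.** *For every assignment of $\mathcal F(H,\ell)$,*

$$
\bar L=1+\frac{\ell-U(\sigma)}{4N}+\frac1{512N} \tag{6}
$$

*and $L\ne1$. For every plain assignment, $L=\bar L$. Consequently:*

1. *the formation is minimally heterogeneous persistent under every assignment;*
2. *every assignment with $U\ge\ell+1$ is stable for all gains;*
3. *every plain assignment with $U\le\ell$ is unstable for all gains.*

*Proof.* If one of two consecutive active links leaves a square agent and the other leaves a diagonal agent, then $|Z_{ee'}|=1/\sqrt2$, whatever their types. The only other consecutive pairs consist of a link of $\mathsf C_{ab}$ and the horizontal link of a variable hub. There $|Z_{ee'}|$ equals $[\sigma_{ab}\ne\sigma_a]$ for the vertical link of $\mathsf C_{ab}$, and $[\sigma_{ab}=\sigma_b]$ for its horizontal link.

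Put $\phi(f)=\sqrt2$, and $\phi(e)=\sum_{e'}|Z_{ee'}|\phi(e')$ for the other active links. This recursion is acyclic. Define the *value* of a cell as $1/\sqrt2$ times the sum of $\phi$ over the active links leaving its hub. The rising link of any tap of the cell has $\phi$ equal to this value. A falling link into a booster has $\phi=\frac12\operatorname{val}\mathsf c_3$.

Therefore $\operatorname{val}\mathsf O=1$ and, for the other cells,

$$
\operatorname{val}\langle\mathsf c_1,\mathsf c_2,\mathsf c_3\rangle=\tfrac12\operatorname{val}\mathsf c_1+\tfrac12\operatorname{val}\mathsf c_2+\tfrac14\operatorname{val}\mathsf c_3,\qquad
\operatorname{val}\mathsf C_{ab}=\tfrac12[\sigma_{ab}\ne\sigma_a]+\tfrac12[\sigma_{ab}=\sigma_b], \tag{7}
$$

where absent inputs count as zero.

In particular $\operatorname{val}\mathsf B=5/4$ and $\operatorname{val}\mathsf D_{h+6}=2^{-h-6}$. The tree averages its leaves, so $\operatorname{val}\mathsf T_0=1+(\ell-U)/(2N)$. It follows that

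$$
\operatorname{val}\mathsf T_5=2+\frac{\ell-U}{2N}+2^{-h-8}.
$$

Finally, $\bar L=\sum_{e'}|Z_{fe'}|\phi(e')/\phi(f)=\frac12\operatorname{val}\mathsf T_5$, which is (6).

Up to sign, the weight of a cycle is $\frac12$ times the product of the coefficients in (7) along it. The unique cycle through the chain has weight $\pm2^{-h-9}$. Every other weight is a signed power of two of modulus at least $\frac12\cdot2^{-5}\cdot2^{-h}\cdot\frac14=2^{-h-8}$. Thus $2^{h+9}L$ is an odd integer, and $L\ne1$.

For a plain assignment, choose the $v_e$ of the active links among $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. The only negative inner product is between the second and the fourth vector. The fourth occurs only on links into boosters. The active links before and after such a link are horizontal links of distance-based agents. Hence $Z\ge0$ and $L=\bar L$.

Claims 1)–3) now follow from (4), (6) and Lemma III.1. ∎

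## IV. Sensor Switching and Merging

### A. Arbitrary safe sets

Let $F$ be a Boolean circuit with $m$ inputs, made of NOT gates and of NAND gates with two distinct inputs. Let $|F|$ be the number of its inputs and gates. We use the textbook encoding of not-all-equal constraints by triangles [12].

**Lemma IV.1.** *One can construct a loopless multigraph $H$ of size $O(|F|)$, containing vertices $0,1,\dots,m$, and an integer $0\le\ell<q$, with the following properties. Every two-coloring $\chi$ of $H$ leaves at least $\ell$ edges uncut. A coloring of $0,\dots,m$ extends to one with exactly $\ell$ uncut edges if and only if $F(\chi_1\oplus\chi_0,\dots,\chi_m\oplus\chi_0)=1$.*

*Proof.* Take a vertex $0$ and one vertex for each input and gate. Read $\chi_a\oplus\chi_0$ as the truth value of $a$. For a gate $c=\neg a$, add the edge $ac$. For $c=\neg(a\wedge b)$, add the triangles $0ac$, $0bc$ and $abc$. Join the output to $0$.

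A triangle has three uncut edges if it is monochromatic, and one otherwise. The three triangles of a NAND gate are all non-monochromatic exactly when the gate is evaluated correctly. So we may take $\ell$ to be the number of triangles. ∎

The following theorem answers Q1.

**Theorem IV.2.** *From $F$ one can construct, in polynomial time, a planar formation with $n=O(|F|)$ agents, integer coordinates $O(n^2)$, and marked agents $a_0,\dots,a_m$. It is minimally heterogeneous persistent under every assignment, and one link lies on all its directed cycles other than the base pair. With $y_i=\sigma_{a_i}\oplus\sigma_{a_0}$:*

1. *every assignment with $F(y)=0$ is stable for all gains;*
2. *every choice of the marked types with $F(y)=1$ extends to an assignment that is unstable for all gains.*

*Persistence, 1) and 2) also hold for all targets in a neighborhood of the constructed one.*

*Proof.* Take $\mathcal F(H,\ell)$ with $(H,\ell)$ from Lemma IV.1, and let $a_i$ be the hub of $\mathsf X_i$. If $F(y)=0$, then $U\ge\ell+1$ by Lemma IV.1 and (5). If $F(y)=1$, extend the coloring so that $\ell$ edges are uncut, put $\sigma_{ab}=\sigma_b$, and complete to a plain assignment. Then $U=\ell$. Proposition III.4 gives the claims.

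They rest on finitely many conditions of the forms $\det M\ne0$, $\det M<0$ and $\rho(|W|)<1$. All of these are open in the target. ∎

### B. Switching during operation, and other controllers

Both alternatives of Theorem IV.2 can be strengthened. We first let the agents change type while they move.

**Proposition IV.3.** *Suppose that $U\ge\ell+1$ for every assignment of $\mathcal F(H,\ell)$, and that all gains equal $1$. Then the target is locally exponentially stable, uniformly over all piecewise constant assignments $\sigma(t)$.*

*Proof.* The finitely many modes share their equilibrium and have uniformly quadratic remainders. So it suffices to prove uniform exponential stability of the linearization.

In relative coordinates the linearization is a cascade. The base pair obeys $\frac{d}{dt}(x_2-x_1)=-(x_2-x_1)$. In either mode, the matrix of an anchor is symmetric, with eigenvalues at most $-(1-\cos30^\circ)$. We may therefore set the displacements of the base pair and the anchors to zero.

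For an active agent put $\nu_i=\sum_{e=(i,j)}|v_e^\top x_i|$. This norm of $x_i$ does not depend on $\sigma_i$, since switching only exchanges the two directions. By (1),

$$
D^+\nu_i\le-\nu_i+\sum_{e=(i,j)\text{ active}}|v_e^\top x_j|. \tag{8}
$$

Unless $i$ is a comparator, each term of the sum is at most $\nu_j/\sqrt2$.

Let $\nu_X$ be the largest $\nu_i$ among the variable hubs, and $\nu_Y$ the largest among the taps that they observe. Then

$$
D^+\nu_Y\le-\nu_Y+\nu_r/\sqrt2,\qquad D^+\nu_X\le-\nu_X+\nu_Y/\sqrt2 .
$$

Let $\nu_C$ be the sum of the comparator norms over the edges of $H$, with multiplicity. Its total input in (8) is a convex function of the displacements of the variable hubs. These lie in $1$-norm balls of radius $\nu_X$, so the input is bounded by its maximum over the extreme points $\pm\nu_XJ^{\chi_a}(1,0)^\top$, $\chi_a\in\{0,1\}$.

At such a point the input equals $(2q-U)\nu_X$, with $U$ evaluated at the variable types $\chi$ and the current comparator types. Hence

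$$
D^+\nu_C\le-\nu_C+(2q-\ell-1)\nu_X .
$$

At each level of the tree, sum the norms of the hubs, and separately those of the taps that they observe. Keep the norms of all remaining active agents as they are. The resulting vector satisfies $D^+\nu\le(\Theta-I)\nu$ with a constant matrix $\Theta\ge0$.

All cycles of $\Theta$ pass through $\nu_r$. The computation (7) shows that their total weight is the right side of (6) with $U=\ell+1$, which is less than $1$. By Lemma III.2, $\rho(\Theta)<1$. Choose $w>0$ and $\lambda<1$ with $w^\top\Theta\le\lambda w^\top$. Then $w^\top\nu$ is a norm of the active displacements, and it decays at rate $1-\lambda$. ∎

Next, the unstable assignments cannot be repaired by matrix gains or dynamic controllers, as long as each agent is stable on its own. The determinant argument goes back to Niederlinski [13].

**Proposition IV.4.** *Take an assignment of $\mathcal F(H,\ell)$ with $L>1$. Give each active agent a smooth, possibly dynamic, controller with an equilibrium at the target. Suppose that its linearization depends on the positions only through the agent's two errors $v_e^\top(x_j-x_i)$, and is Hurwitz when the agent's two neighbors are held at their targets. Then the formation is unstable.*

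*Proof.* Restrict the linearization to the invariant subspace on which the base pair and the anchors are at their targets. Use the coordinates $\xi_e=v_e^\top x_i$ for the links $e=(i,j)$ leaving active agents, together with the controller states.

The errors are $-(I-W_a)\xi$, where $W_a$ is the corresponding submatrix of $W$, and $\det(I-W_a)=1-L$. Let $A_i$ be the Hurwitz matrix of agent $i$ with its neighbors held fixed. Up to ordering, the closed-loop matrix is $A=\operatorname{diag}(A_i)\operatorname{diag}(I-W_a,I)$. Thus

$$
\det(-A)=(1-L)\prod_i\det(-A_i)<0,
$$

and $A$ has a positive eigenvalue. ∎

### C. Formations built by merging

We now turn to Q2. Three merging steps of [1] will be used.

- In a *leader merge*, both agents of the base pair start to observe a new agent that has no links of its own. This is how the third agent joins in [1, Sec. V].
- In a *unilateral merge*, the new agent observes two existing agents.
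- In an *interconnection merge*, the leader starts to observe the new agent, which observes one existing agent.

**Theorem IV.5.** *From $F$ one can construct, in polynomial time, a planar formation with $n=O(|F|)$ agents and marked agents $a_0,\dots,a_m$. It arises from the base pair by one leader merge, then unilateral merges, then one interconnection merge. Let the leader be distance-based, and let all later agents have arbitrary types. Before the last merge, every such assignment is stable for all gains. After it, the formation is minimally heterogeneous persistent under every such assignment.*

*Give the link from agent $2$ to the leader a gain $0<\epsilon\le81^{-5n}$, and give all other links gain $1$. With $y$ as in Theorem IV.2:*

1. *every such assignment with $F(y)=0$ is stable;*
2. *every choice of the marked types with $F(y)=1$ extends to such an assignment that is unstable.*

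*Proof.* Start from the formation of Theorem IV.2. Delete the two anchors observed by $r$ and $\pi$, and add the links $(1,r)$ and $(2,r)$. The matrix $Z$ is unchanged, and $\kappa$ now refers to the remaining anchors.

To build this formation, add $r$ as the leader. Add the anchors, and then the remaining active agents except $\pi$, each after the agents that it observes. Finally add $\pi$, with the links $f$ and $f'$ from $r$ to $\pi$ and from $\pi$ to the hub of $\mathsf T_5$.

*Step 1: determinants.* By (3), we may take

$$
v_{12}=v_f=(1,0)^\top,\qquad v_{1r}=v_{21}=(0,1)^\top,\qquad v_{2r}=(1,1)^\top/\sqrt2 .
$$

In the rows of the four links leaving the base pair, the only nonzero entries of $W$ are

$$
W_{12,2r}=W_{2r,f}=\tfrac1{\sqrt2},\qquad W_{21,2r}=W_{2r,21}=-\tfrac1{\sqrt2},\qquad W_{21,1r}=1. \tag{9}
$$

Let $M^-=I-W^-$ be the matrix before the last merge. It is the submatrix of $M$ without $f$ and $f'$. The only cycles of $W^-$ are those of the anchors and one cycle of weight $\frac12$ in (9). They lie in different strongly connected components. Hence $\rho(|W^-|)<1$, which proves stability before the last merge, and $\det M^-=\kappa/2$.

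To compute the Schur complement of $M^-$ in $M$, fix numbers $w_f,w_{f'}$. Every agent other than $r$ and $\pi$ has two independent links. So the other entries of $w$ can be chosen such that $Sw$ gives the velocity $w_fv_f$ to all agents except $\pi$.

Then $Mw=-RSw$ vanishes on the old links. On $f$ and $f'$ it equals $w_f-cw_{f'}$ and $w_{f'}-cw_f$, where $c=v_f^\top v_{f'}=\pm1/\sqrt2$. Therefore

$$
\det M=(1-c^2)\det M^-=\kappa/4,
$$

and Lemma III.1 gives persistence.

*Step 2: the characteristic polynomial.* By linearity in the column of $(2,r)$,

$$
\det(sI+MK)=s\,\alpha(s)+\epsilon\,\beta(s).
$$

Here $\alpha(s)$ is the principal minor of $sI+M$ without $(2,r)$. The polynomial $\beta(s)$ is the determinant of $sI+M$ with the term $s$ omitted from that diagonal entry. In particular $\beta(0)=\kappa/4$.

Once $(2,r)$ is removed, (9) shows that the only cycles of $W$ are those of $Z$ and of the anchors. For $\operatorname{Re}s\ge0$ we have $|1+s|\ge1$ and $|(1+s)^2-\cos^2\theta|\ge\sin^2\theta$. So (2) gives

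$$
\alpha(0)=\kappa(1-L),\qquad|\alpha(s)|\ge\kappa(1-\bar L)\quad\text{for }\operatorname{Re}s\ge0 .
$$

Put $\Gamma=81^n$, so that $\epsilon\le\Gamma^{-5}$. Each row of $M$ has at most four nonzero entries, all of modulus at most $1$. Hence all eigenvalues of $MK$ have modulus at most $4$, and $|\alpha|,|\beta|\le\Gamma$ for $|s|\le5$. By Cauchy's estimate, $|\alpha'|,|\beta'|\le\Gamma$ for $|s|\le4$. Since $n\ge h+9$, we also have $\kappa/4\ge\kappa/(512N)\ge1/\Gamma$.

*Step 3: the two cases.* If $F(y)=0$, then $1-\bar L\ge1/(512N)$ by (6). Suppose that $s$ is a root with $\operatorname{Re}s\ge0$. Then $s=-\epsilon\beta(s)/\alpha(s)$, so $|s|\le\Gamma^{-3}$.

It follows that $\alpha(s)$ and $\beta(s)$ are within $\Gamma^{-2}$ of $\alpha(0)$ and $\beta(0)$, both of which are at least $1/\Gamma$. Their arguments thus have modulus at most $30^\circ$. This gives $\operatorname{Re}(\beta(s)/\alpha(s))>0$ and $\operatorname{Re}s<0$, a contradiction.

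If $F(y)=1$, take the plain assignment used in Theorem IV.2. Then $L=1+1/(512N)$, so $\alpha(0)\le-1/\Gamma$. At $s_0=\Gamma^{-2}/2$ we have $\alpha(s_0)\le-1/(2\Gamma)$, and hence

$$
s_0\alpha(s_0)+\epsilon\beta(s_0)\le-\tfrac14\Gamma^{-3}+\Gamma^{-4}<0 .
$$

So there is a positive root. ∎

Proposition IV.5 of [1] is stated for arbitrary equal gains on the two new links, while its proof scales up the old gains. Part 2) shows that this rescaling cannot be omitted when the new agent may observe an arbitrary follower.

### D. Complexity of verification and design

We now answer Q3. By the sparsification lemma [14], ETH implies that 3-SAT instances with $m$ variables and $O(m)$ clauses cannot be decided in time $2^{o(m)}$.

**Theorem IV.6.** *Consider planar formations with rational targets and gains.*

1. *Deciding safety is coNP-complete. Under ETH, it cannot be done in time $2^{o(n)}$ times a polynomial in the input length.*
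2. *Both lower bounds in 1) hold for merely distinguishing the following two cases, with integer coordinates $O(n^2)$:*
   - *every assignment is stable for all gains, and with unit gains the target is stable under arbitrary switching;*
   - *some assignment is unstable for all gains.*
3. *Both lower bounds also hold for the formations of Theorem IV.5, with the leader's type fixed.*
4. *Given the types of some agents, deciding whether they extend to a stable assignment is NP-complete.*
5. *Given a set of agents, deciding whether their types can be chosen so that every extension is stable is $\Sigma_2^p$-complete.*

*The hardness in 4) and 5) holds with unit gains.*

*Proof.* The matrices $v_ev_e^\top$ are rational. So stability of one assignment is decidable in polynomial time by the Routh–Hurwitz test. This gives membership in the three classes.

The formation of Theorem IV.2 is in the first case of 2) if $F$ is unsatisfiable, by that theorem and Proposition IV.3. Otherwise it is in the second case. A 3-SAT instance with $O(m)$ clauses gives $n=O(m)$. This proves 1) and 2). For 3), use Theorem IV.5 with $\epsilon=81^{-5n}$, which has $O(n)$ bits.

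For 4), take $(H,\ell)$ from Lemma IV.1 and build $\mathcal F(H,2q-\ell-1)$. Prescribe the distance type for all agents outside the base pair, except the variable hubs and comparators. Every extension is plain, so it is stable exactly when $U\ge2q-\ell$. By (5), this is achievable exactly when some coloring has at most $\ell$ uncut edges, that is, when $F$ is satisfiable.

For 5), deciding $\exists y'\,\forall y''\;F(y',y'')=0$ is $\Sigma_2^p$-complete [12]. Apply Theorem IV.2 to the set consisting of $a_0$ and the marked agents of $y'$. ∎

By 2), retuning the gains after each switch does not make verification easier. Moreover, unless NP = coNP, safety cannot be characterized by certificates that have polynomial size and can be checked in polynomial time.

## V. Examples

### A. Three agents

Let $p_1^*=(0,0)$, $p_2^*=(1,0)$ and $p_3^*=(2,1)$. Agent $3$ joins the base pair through the links $(1,3)$ and $(3,2)$.

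The matrix $W$ has two cycles, both through $(1,3)$. The cycle on $(1,3),(1,2)$ has weight $4/5$. The cycle on $(1,3),(3,2),(2,1)$ has weight

$$
\tfrac3{\sqrt{10}}\cdot\tfrac1{\sqrt2}\cdot\tfrac1{\sqrt5}=\tfrac3{10}\quad(\sigma_3=0),\qquad
-\tfrac1{\sqrt{10}}\cdot\tfrac1{\sqrt2}\cdot\tfrac1{\sqrt5}=-\tfrac1{10}\quad(\sigma_3=1).
$$

With a bearing-only agent $3$, we have $\bar L=9/10$, and the formation is stable for all gains. With a distance-based agent $3$, we have $L=11/10$, and it is unstable for all gains. It is minimally heterogeneous persistent in both cases.

This is a merge with two co-leaders. Hence [1, Proposition IV.4], which asserts stability for large gains on the new links, needs an additional hypothesis on the position or type of the new agent.

### B. One unsafe pattern

Fix $y^\star\in\{0,1\}^m$ and let $F(y)=[y=y^\star]$. Theorem IV.2 gives a formation with $O(m)$ agents. For $2^m-1$ of the relative patterns of its marked agents, it is stable for all gains and all types of the other agents. For the remaining pattern, some assignment is unstable for all gains.

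Since $y^\star$ is arbitrary, the safety of one pattern cannot be inferred from the safety of all the others.

## VI. Conclusions

We have studied the local stability of planar formations whose agents may switch between distance and bearing sensing. One link that closes cycles suffices to make the safe patterns as complicated as any Boolean circuit, independently of the gains. For prescribed gains, one interconnection merge has the same effect. Under ETH, the exhaustive test suggested in [1] therefore cannot be replaced by a subexponential one.

The constructions use long links and unbounded in-degrees, and the version built by merging uses one exponentially small gain. We do not know whether these features can be removed. We also leave open the complexity of finding a stable assignment when no types outside the base pair are prescribed.
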